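\documentclass{amsart}
\usepackage{amsmath,amssymb,amsthm,a4wide}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem*{theorem*}{Theorem}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}

\begin{document}

\title[Polynomial chaos with unbounded inputs]{Wasserstein Convergence and Divergence of Polynomial Chaos with Normal, Exponential and Other Freud-Type Inputs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\keywords{Wasserstein, Uncertainty-Quantification, polynomial chaos, inverse theorems.}
\subjclass[2020]{41A10, 41A27, 60B10, 65D05.}

\begin{abstract}
For an analytic model $f$ with a Jacobi-distributed input, Sagiv proved that the output law of the polynomial chaos surrogate converges exponentially in every Wasserstein distance $W_p$. He asked whether this extends to unbounded inputs, such as normal and exponential ones. We show that it does not, and determine what replaces it. We consider independent inputs with a common Freud-type density, models with finite moments whose best mean-square polynomial error $E_N$ decays at least stretched-exponentially, and tensor-product surrogates that are near-best in mean square. This covers Gauss--Hermite and Gauss--Laguerre collocation of models that are analytic and of polynomial growth in a strip. Let $\theta=\limsup E_N^{1/N}$, so that $\theta=1$ whenever $f$ is not entire. If $\theta=1$, then along a subsequence the surrogate laws develop a spurious inverse-square tail, the $W_p$ error grows exponentially for every $p>2$, and even the $W_1$ error is not exponentially small. Convergence for all $p$ holds exactly for the entire models of minimal type. In one variable we find the critical order, which is $1+\theta^{-2}$ for normal input and $1+\theta^{-1}$ for exponential input. For one normal input and a model of polynomial growth with a maximal strip of analyticity, we also find the exact root-exponential rate in $W_2$.
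\end{abstract}

\maketitle

\section{Introduction}

\subsection{Problem formulation}
A model $f$ pushes the law of its random input forward to an output law $\mu$. In the generalized polynomial chaos (gPC) method \cite{XK}, one replaces $f$ by a polynomial $g_N$ of degree $N$ and reports the output law $\nu_N$ of $g_N$. On a bounded interval, this is justified by the following result.

\begin{theorem*}[Sagiv {\cite[Sec.~4.2]{Sagiv}}]
Let the input have a Jacobi density on $[-1,1]$, let $f$ be analytic in an ellipse containing $[-1,1]$, and let $g_N$ interpolate $f$ at the Gauss points. Then $W_p(\mu,\nu_N)$ decays exponentially in $N$ for every $p\ge1$.
\end{theorem*}

The same paper leaves open the case of unbounded inputs, and names the normal and exponential distributions. For such inputs, which models and which orders $p$ give convergence of $\nu_N$ to $\mu$, and at what rate?

\subsection{Motivation}\label{sec:motiv}
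Consider the decay equation $y'=-xy$, $y(0)=1$, where the rate $x$ has the standard exponential distribution. The output $f(x)=y(1)=e^{-x}$ is entire and takes values in $[0,1]$. Its Gauss--Laguerre interpolants have mean-square error $2^{-N+o(N)}$, so the usual diagnostics indicate an excellent surrogate. We will see that $W_p(\mu,\nu_N)$ decays exponentially for $p<3$ and is unbounded for $p>3$. Along a subsequence, the fourth moment of $\nu_N$ is $(3/2)^{4N+o(N)}$.

For a model with a complex singularity, such as $\tanh x$, the threshold drops to $p=2$. The reason is that an efficient polynomial has to use the whole range of inputs that its degree can resolve. On this range its error behaves like the inverse square root of the input density. The output law then has a tail of order $y^{-2}$, whichever of our input densities is used.

\subsection{Relevant literature}
Mean-square convergence of gPC is studied in \cite{EMSU}. For rates of Hermite and Laguerre approximation, see \cite{Hille} and the recent work \cite{HY}. Baptista et al.\ \cite[Theorem~3.1]{BHKMS} proved the bound $W_p\le\|f-g\|_p$ of \cite{Sagiv} on arbitrary Borel domains. Together, these results give upper bounds for $p\le2$.

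It is also known that $p>2$ is delicate. Pollard \cite{Pollard} showed that Hermite and Laguerre series can diverge in $L^p$ of the input measure when $p\neq2$. Nevai \cite{Nevai} gave conditions for weighted mean convergence of interpolation at the Hermite zeros, over a class of continuous functions. Field and Grigoriu \cite{FG} observed that higher moments of chaos expansions may fail to converge. For the \emph{orthogonal projection} in one normal variable, the critical order below follows quickly from the $L^p$ norms of the Hermite polynomials \cite{LC}, since consecutive projections differ by a single term.

That argument does not apply to collocation. Our lower bounds hold for each individual model in our class and for \emph{every} near-best scheme. They also cover $p\le2$, where a lower bound on $\|f-g_N\|_p$ gives no information on the laws. We are not aware of earlier results of either kind.

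Our tools are classical. The potential in Sec.~\ref{sec:pot} is that of Rakhmanov and Mhaskar--Saff \cite{Rak,MS,ST}. The use of the maximum principle is modeled on Jentzsch--Szeg\H{o} theorems for best approximants \cite{BSS}, and Lemma~\ref{lem:peak} is a variant of P\'olya's peak lemma.

\subsection{The Wasserstein distance}
The distance $W_p(\mu,\nu)$ is the infimum of $(\mathbb E|X-Y|^p)^{1/p}$ over all couplings with $X\sim\mu$ and $Y\sim\nu$. For $p=1$ it is the $L^1$ distance between the cumulative distribution functions (CDFs). If $\mu$ and $\nu$ are the laws of $f$ and $g$, then for every $R\ge0$,
\begin{equation}\label{eq:W}
\|(|g|-R)_+\|_p-\|(|f|-R)_+\|_p\le W_p(\mu,\nu)\le\|f-g\|_p .
\end{equation}
The left inequality holds because $y\mapsto(|y|-R)_+$ is $1$-Lipschitz, and the right one because $(f,g)$ is a coupling.

\subsection{Structure of the paper}
Sec.~\ref{sec:main} states the results and Sec.~\ref{sec:pfs} proves them. In Sec.~\ref{sec:uq} we verify the assumptions for Gauss collocation, give examples, and find the exact dilation of the nodes that restores convergence.

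\section{Main Results}\label{sec:main}

\subsection{Setting}
Let $\Omega=\R$ and $m=1$, or let $\Omega=[0,\infty)$ and $m=2$. Let $\varrho$ be a probability measure on $\Omega$ with a \emph{Freud-type} density
\begin{equation}\label{eq:w}
w(x)=|x|^{\alpha}\exp\big(-b|x|^\beta+O(\log(2+|x|))\big),\qquad \alpha>-1,\quad b>0,\quad m\beta\ge1 .
\end{equation}
Examples are the centered normal, Laplace and logistic laws, the gamma laws, and the Weibull laws of shape at least $1/2$. The input has the product law $\varrho^d$, and norms are taken in $L^p(\varrho^d)$.

Let $\mathcal P_N$ denote the polynomials of degree at most $N$ in each variable. For $f:\Omega^d\to\R$, put
$$E_N=\min_{g\in\mathcal P_N}\|f-g\|_2,\qquad \theta=\limsup_{N\to\infty}E_N^{1/N}\in[0,1].$$
\emph{All results of this section assume \eqref{eq:w} and the following two conditions.}
\begin{enumerate}
\item[(H1)] The model $f$ is continuous and lies in $L^q$ for all $q<\infty$. For some $\delta_0>0$ and all large $N$, we have $E_N\le\exp(-N^{\delta_0})$.
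\item[(H2)] The surrogates $g_N\in\mathcal P_N$ are \emph{near-best}: for some $A\ge0$ and all large $N$,
$$\|f-g_N\|_2\le E_N^*:=\sup_{n\ge N}n^AE_n .$$
\end{enumerate}
Condition (H2) holds for the orthogonal projection, and for any method that is optimal up to a power of $N$. Proposition~\ref{prop:col} verifies it for Gauss--Hermite and Gauss--Laguerre collocation. We write $\mu=f_*\varrho^d$ and $\nu_N=(g_N)_*\varrho^d$.

The input enters our bounds through two constants. Let $S(u)=\int_u^\infty(\cosh v)^{-m\beta}dv$, and for $p\ge2$ define
$$S(u_p)=\frac2pS(0),\qquad \kappa(p)=e^{mu_p},\qquad t_0=mS(0).$$
The function $\kappa$ increases continuously from $\kappa(2)=1$ to infinity. When $m\beta=2$ we have $S(u)=1-\tanh u$. Hence $\kappa(p)=\sqrt{p-1}$ for normal input, and $\kappa(p)=p-1$ for exponential and gamma inputs.

\subsection{Upper bounds}

\begin{theorem}\label{thm:up}
For every $p\ge2$, $\ \limsup_N W_p(\mu,\nu_N)^{1/N}\le\theta\,\kappa(p)^d$.
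\end{theorem}

This is a routine consequence of a Nikolskii inequality. Our main contribution is in the opposite direction.

\subsection{Lower bounds}

\begin{theorem}\label{thm:blow}
If $p>2$ and $\theta\kappa(p)>1$, then $\ \limsup_N W_p(\mu,\nu_N)^{1/N}\ge\theta\,\kappa(p)$.
\end{theorem}

For $d=1$ the two bounds coincide. If $0<\theta<1$, the equation $\theta\kappa(p_*)=1$ then defines a \emph{critical order}. The laws converge exponentially for $p<p_*$, and diverge exponentially along a subsequence for $p>p_*$. In particular,
$$p_*=1+\theta^{-2}\quad\text{(normal input)},\qquad p_*=1+\theta^{-1}\quad\text{(exponential input)}.$$
If $\theta=1$, the threshold is $2$ in every dimension. The next theorem explains why.

\begin{theorem}\label{thm:tail}
If $\theta=1$, there is a sequence of degrees $N\to\infty$ along which
$$\nu_N\big(|y|>e^{tN}\big)=e^{-2tN+o(N)}\qquad\text{for every }0<t<t_0 .$$
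Consequently, $\limsup_NW_1(\mu,\nu_N)^{1/N}=1$.
\end{theorem}

These theorems answer the question of \cite{Sagiv}.

\begin{corollary}\label{cor:main}
(i) The following are equivalent: $W_1(\mu,\nu_N)$ decays exponentially; $W_p(\mu,\nu_N)$ is bounded for some $p>2$; $\theta<1$. Each of them forces $f$ to extend to an entire function on $\C^d$.

(ii) The following are equivalent: $W_p(\mu,\nu_N)$ decays exponentially for every $p<\infty$; it is bounded for every $p<\infty$; $\theta=0$; $f$ extends to an entire function with $|f(z)|\le C_\epsilon e^{\epsilon|z|^\beta}$ for every $\epsilon>0$.
\end{corollary}

When $\theta=1$, the laws still converge for $p\le2$. One might hope that they converge much faster than the surrogates, since errors at different points of a level set of $f$ can cancel. The next theorem rules this out in $W_2$ for a range of stretched-exponential rates.

\begin{theorem}\label{thm:w2}
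Let $\frac12\le\delta<1$, and suppose that $\limsup_NN^{-\delta}\log E_N=-\tau$ with $0<\tau<\infty$. Then
$$\limsup_{N\to\infty}N^{-\delta}\log W_2(\mu,\nu_N)=-\tau .$$
\end{theorem}

For one normal input we can also resolve the tail on this finer scale. Its size is the squared mean-square error divided by $y^2$.

\begin{theorem}\label{thm:normal}
Let $d=1$ and let $\varrho$ be standard normal. Let $f$ be analytic in the strip $|\Im z|<\tau$, where $0<\tau<\infty$, and in no wider strip. Suppose that $f$ has polynomial growth in each narrower strip. Then for every $t>0$,
$$\limsup_{N\to\infty}N^{-1/2}\log\nu_N\big(|y|>e^{t\sqrt N}\big)=-2(\tau+t),$$
and for $1\le p\le2$,
$$-\frac{2\tau}{p}\le\limsup_{N\to\infty}N^{-1/2}\log W_p(\mu,\nu_N)\le-\tau .$$
\end{theorem}

We do not determine the exact constant here for $p<2$. When $0<\theta<1$, we also leave open the endpoint $p=p_*$ and the exact threshold for $d\ge2$.

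\section{Proofs of main results and technical discussion}\label{sec:pfs}

\subsection{Reduction to the line}\label{sec:line}
Suppose that $\Omega=[0,\infty)$. Replace $w(x)$ by the density $|x|w(x^2)$ on $\R$, which has the form \eqref{eq:w} with exponent $2\beta$. Replace $f$ by $f(x_1^2,\dots,x_d^2)$, and use $g_N(x_1^2,\dots,x_d^2)$ as the surrogate of both degrees $2N$ and $2N+1$.

The output laws are unchanged. By symmetry, the new best errors of degrees $2N$ and $2N+1$ equal $E_N$. Thus (H1) and (H2) are preserved, and $\theta$ becomes $\sqrt\theta$. The doubling of the degree accounts for the factor $m$ in $\kappa$ and $t_0$. Finally, an entire function that is even in each variable is an entire function of the squares. It therefore suffices to treat $\Omega=\R$ and $\beta\ge1$.

Below, $C$ and $c$ are positive constants independent of $N$. In Secs.~\ref{sec:pot} and~\ref{sec:deg}, $P$ is a polynomial of degree at most $N$ in \emph{one} variable, with values in a complex Hilbert space whose norm we write as $|\cdot|$. Then $\log|P|$ is subharmonic. For a function $F$ with values in that space, $e_n(F)$ denotes its $L^2(\varrho)$ distance from such polynomials of degree at most $n$. See \cite{Ransford} for harmonic measure and the two-constants theorem.

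\subsection{The growth of weighted polynomials}\label{sec:pot}
Let $\phi\ge0$ be the Green function of $\C\setminus[-1,1]$ with pole at infinity, so that
$$\cosh\phi(z)=\tfrac12(|z-1|+|z+1|).$$
Put $V(x)=b|x|^\beta/2$, define $r_s>0$ by $V(r_s)=sS(0)$, and let
$$I_N=[-r_N,r_N],\qquad \Gamma_N(\eta)=\{z:\phi(z/r_N)=\eta\},\qquad G_N(z)=\int_0^N\phi(z/r_s)\,ds .$$
Up to a constant, $\phi(z/r)$ is the logarithmic potential of the arcsine law on $[-r,r]$. Hence
$$G_N(z)=\text{const}+\int\log|z-y|\,d\sigma_N(y)$$
for a non-atomic measure $\sigma_N$ of mass $N$ on $I_N$. Since $\phi$ is $\frac12$-H\"older, $|G_N(z)-G_N(z')|\le CN|z-z'|^{1/2}$. Also $G_N(r_Nz)=NG_1(r_1z)$, and for $n\le N$,
\begin{equation}\label{eq:Gn}
(N-n)\phi(z/r_N)\le G_N(z)-G_n(z)\le(N-n)\phi(z/r_n).
\end{equation}

For real $x$, the layer-cake formula gives
$$G_N(x)=\int_0^\infty\min\Big\{N,\ \frac{V(x)}{S(0)\cosh^\beta v}\Big\}\,dv .$$
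Thus $G_N=V$ on $I_N$. Splitting the integral at $u_p$, we get for $p\ge2$
\begin{equation}\label{eq:Gp}
G_N(x)\le N\log\kappa(p)+\tfrac2pV(x),\qquad\text{with equality at }x=r_N\cosh u_p .
\end{equation}
Applying \eqref{eq:Gp} with $2p$ shows that $pG_N-2V\le-V/2$ for $|x|\ge Cr_N$. Using \eqref{eq:Gp} itself on the remaining interval, we obtain
\begin{equation}\label{eq:eG}
\|e^{G_N}\|_{L^p(\varrho)}\le N^C\kappa(p)^N,\qquad N\ge2 .
\end{equation}

Let $\omega_z$ be the harmonic measure of $\overline\C\setminus I_N$ at $z$. If $z\in\Gamma_N(\eta)$ and $0<\eta\le1$, the Joukowski map shows that $\omega_z$ is at most $C/\eta$ times the arcsine law of $I_N$. The function $\log|P|-G_N$ is subharmonic on $\overline\C\setminus I_N$, and so
\begin{equation}\label{eq:pois}
\log|P(z)|-G_N(z)\le\int_{I_N}\log(|P|e^{-V})\,d\omega_z .
\end{equation}

\begin{lemma}\label{lem:BW}
Let $N\ge2$. If $h\ge0$, $0<\eta\le1$ and $z\in\Gamma_N(\eta)$, then
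\begin{equation}\label{eq:jensen}
\int_{I_N}\log(he^{-V})\,d\omega_z\le\log\|h\|_2+C\log(N/\eta).
\end{equation}
Moreover,
\begin{equation}\label{eq:BW}
|P(z)|\le N^Ce^{G_N(z)}\|P\|_2\qquad\text{for all }z\in\C .
\end{equation}
\end{lemma}

\begin{proof}
On $I_N$ we have $he^{-V}\le N^C|x|^{-\alpha/2}(h^2w)^{1/2}$. For a small fixed $\epsilon>0$, H\"older's inequality gives
$$\int_{I_N}(he^{-V})^\epsilon(r_N^2-x^2)^{-1/2}dx\le N^C\|h\|_2^\epsilon .$$
The bound on $\omega_z$ and Jensen's inequality now give \eqref{eq:jensen}.

Next, $\sinh\phi(\zeta/r_N)\ge|\Im\zeta|/r_N$. By \eqref{eq:pois}, \eqref{eq:jensen} and the maximum principle, every non-real $\zeta$ satisfies
$$\log|P(\zeta)|\le G_N(\zeta)+\log\|P\|_2+C\log N+C\log^+(1/|\Im\zeta|).$$
Average this over the circle $|\zeta-z|=N^{-2}$, on which $G_N=G_N(z)+O(1)$. The sub-mean inequality yields \eqref{eq:BW}.
\end{proof}

\subsection{Lowering the degree}\label{sec:deg}
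We now show that a polynomial which stays well below the bound \eqref{eq:BW} on part of the real line is close to a polynomial of lower degree.

\begin{lemma}\label{lem:deg}
Let $N$ be large, let $N/2\le n<N$, and put $k=N-n$. If $\eta\ge\sqrt{k/N}$ and $|P|\le Me^{G_N}$ on $\Gamma_N(\eta)$, then
$$e_n(P)\le N^Ce^{3k\eta}M .$$
\end{lemma}

\begin{proof}
Choose $y_1,\dots,y_n\in I_n$ with $\sigma_n((-\infty,y_j])=j$. The distribution function of $\sigma_n-\sum\delta_{y_j}$ is bounded by $1$ and vanishes off $I_n$. Integrating by parts, we find a constant multiple $T$ of $\prod(z-y_j)$ such that
$$\big|\log|T(z)|-G_n(z)\big|\le\int_{I_n}\frac{dy}{|z-y|}\le C\log N\qquad\text{if }\operatorname{dist}(z,I_n)\ge N^{-2}.$$
Since the zeros of $T$ are real, $|T(x)|\le|T(x+iN^{-2})|\le N^Ce^{G_n(x)}$ on $\R$.

Divide $P=TQ+P_0$, with $\deg P_0<n$ and $\deg Q\le k$. For $x\in I_N$,
$$Q(x)=\frac1{2\pi i}\oint_{\Gamma_N(\eta)}\frac{P(\zeta)\,d\zeta}{T(\zeta)(\zeta-x)} .$$
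The contour has length at most $2\pi r_N\cosh\eta$. Its distance from $I_N$ is at least $r_N(\cosh\eta-1)\ge r_N/(2N)$. On the contour,
$$\cosh\phi(\zeta/r_n)\le\frac{r_N}{r_n}\cosh\eta\le(1+2\eta^2)\cosh\eta\le\cosh3\eta .$$
Hence \eqref{eq:Gn} gives $|Q|\le N^Ce^{3k\eta}M$ on $I_N$.

By the maximum principle, $|Q(x)|\le e^{k\phi(x/r_N)}\max_{I_N}|Q|$ on $\R$. Using \eqref{eq:Gn} again, we get $|TQ|\le N^Ce^{3k\eta}Me^{G_N}$ on $\R$. Since $e_n(P)\le\|TQ\|_2$, the lemma follows from \eqref{eq:eG} with $p=2$.
\end{proof}

\begin{lemma}\label{lem:small}
Let $\eta_0\ge0$, $D=\{\phi>\eta_0\}$ and $\epsilon>0$. Let $J$ be a bounded open real interval such that the open upper half-disc with diameter $J$ lies in $D$. There is $c>0$ with the following property for all large $N$. Suppose that
\begin{itemize}
\item $|P|\le Me^{G_N}$ on $r_N\overline D$, and
\item $|P|\le Me^{G_N-\epsilon N}$ on at least half of $r_NJ$, in Lebesgue measure.
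\end{itemize}
Then $e_n(P)\le Me^{-cN}$ for all $n\ge(1-c)N$.
\end{lemma}

\begin{proof}
The function
$$u(z)=\frac{\log|P(r_Nz)|-G_N(r_Nz)-\log M}{\epsilon N}$$
is subharmonic and nonpositive on $D\cup\{\infty\}$, and $u\le-1$ on half of $J$. Fix a closed disc $\Delta$ inside the half-disc. Seen from $\Delta$, every subset of $J$ of measure at least $|J|/2$ has harmonic measure in the half-disc at least some $c_1>0$. By the two-constants theorem, $u\le-c_1$ on $\Delta$.

The same theorem in $(D\cup\{\infty\})\setminus\Delta$ gives $u\le-c_2$ on $\{\phi=\eta_0+1\}$, where $c_2>0$ depends only on $J$ and $\eta_0$. Apply Lemma~\ref{lem:deg} with $\eta=\eta_0+1$, and take $c$ small compared with $c_2\epsilon/\eta$.
\end{proof}

\subsection{Degrees that cannot be lowered}

\begin{lemma}\label{lem:peak}
If $\theta>0$, there is a sequence of pairs $n<N$, tending to infinity, such that
$$n/N\to1,\qquad E_n^{1/n}\to\theta,\qquad E_N^*\le N^{-3}E_n .$$
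If $\limsup_NN^{-\delta}\log E_N=-\tau\in(-\infty,0)$ with $0<\delta<1$, we may also require that $N-n=\lceil n^{1-\delta}\log^2n\rceil$ and $n^{-\delta}\log E_n\to-\tau$.
\end{lemma}

\begin{proof}
In the first case put $\delta=\min(\delta_0,1)/2$ and $\psi(n)=n^\delta$. In the second case put $\psi(n)=\tau n^\delta/2$. In both cases $E_ne^{\psi(n)}\to0$.

Let $l\to\infty$ along a sequence that realizes the relevant upper limit, and let $n$ maximize $E_ne^{\psi(n)}$ over $n\ge l$. Then
$$\log E_n\ge\log E_l+\psi(l)-\psi(n).$$
Since $l\le n$, the right side is at least $n\log\theta-o(n)$ in the first case, and at least $-(\tau+o(1))n^\delta$ in the second. So the indices $n$ also realize the upper limit.

Put $N=n+\lceil n^{1-\delta}\log^2n\rceil$. The function $j^Ae^{-\psi(j)}$ is eventually decreasing, so maximality gives
$$E_N^*\le E_nN^Ae^{\psi(n)-\psi(N)}\le E_nN^Ae^{-c\log^2n}.\qedhere$$
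\end{proof}

Let $\Pi_n^i$ be the orthogonal projection onto the functions that are polynomials of degree at most $n$ in $x_i$. Then $E_n\le\sum_i\|f-\Pi_n^if\|_2$. After passing to a subsequence of the pairs and relabeling the variables, we may assume that $\|f-\Pi_n^1f\|_2\ge E_n/d$.

Write the input as $(x,x')$ with $x\in\R$. Regard $P_N(x)=g_N(x,\cdot)$ as a polynomial with values in $L^2(\varrho^{d-1})$. By (H2), all large pairs satisfy
\begin{equation}\label{eq:key}
\|f-\Pi_n^1f\|_2\ge\frac{E_n}d,\qquad\|f-g_N\|_2\le\frac{E_n}{2d},\qquad e_n(P_N)\ge\frac{E_n}{2d}.
\end{equation}
Theorems~\ref{thm:blow}, \ref{thm:tail} and~\ref{thm:w2} are proved by showing that light tails contradict \eqref{eq:key}.

\subsection{Proof of Theorem \ref{thm:up}}
\begin{proof}
Put $D_2=g_2$ and $D_j=g_j-g_{j-1}$ for $j>2$. By (H1) and (H2), $f=\sum D_j$ in $L^2$, and for every $\epsilon>0$,
\begin{equation}\label{eq:D}
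\|D_j\|_2\le C_\epsilon(\theta+\epsilon)^j .
\end{equation}
Applying \eqref{eq:BW} in each variable gives
\begin{equation}\label{eq:Dz}
|D_j(z)|\le j^C\exp\Big(\sum_{i=1}^dG_j(z_i)\Big)\|D_j\|_2,\qquad z\in\C^d .
\end{equation}
Hence $\|D_j\|_p\le j^C\kappa(p)^{dj}\|D_j\|_2$ by \eqref{eq:eG}. If $\theta\kappa(p)^d<1$, use $W_p\le\sum_{j>N}\|D_j\|_p$. Otherwise use $W_p\le\|f\|_p+\sum_{j\le N}\|D_j\|_p$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:blow}}
\begin{proof}
Put $\eta_0=\log(1/\theta)$. The assumption says that $u_p>\eta_0$. If $\phi(z/r_N)\ge\eta_0$, then \eqref{eq:Gn} gives $e^{G_j(z)}\le\theta^{N-j}e^{G_N(z)}$ for $j\le N$. Apply \eqref{eq:BW} to each $D_j$ in the variable $x$, and sum using \eqref{eq:D}. We obtain
$$|P_N(z)|\le M_Ne^{G_N(z)}\quad\text{when }\phi(z/r_N)\ge\eta_0,\qquad M_N=\theta^Ne^{o(N)}.$$

Fix $\epsilon>0$ and a short interval $J$ around $\cosh u_p$. Since $u_p>\eta_0$, this interval is admissible in Lemma~\ref{lem:small}. Along the pairs of Lemma~\ref{lem:peak}, \eqref{eq:key} gives $e_n(P_N)\ge M_Ne^{-o(N)}$, so the conclusion of Lemma~\ref{lem:small} fails. Therefore $|P_N|>M_Ne^{G_N-\epsilon N}$ on at least half of $r_NJ$. Since $p\ge2$,
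$$\|g_N\|_p^p\ge\int|P_N|^p\,d\varrho\ge N^{-C}M_N^pe^{-p\epsilon N}\exp\Big(\inf_{r_NJ}(pG_N-2V)\Big).$$
Take $(pN)$-th roots, let $N\to\infty$, and then shrink $\epsilon$ and $J$. The equality case of \eqref{eq:Gp} gives $\limsup\|g_N\|_p^{1/N}\ge\theta\kappa(p)>1$. Finally, $W_p\ge\|g_N\|_p-\|f\|_p$ by \eqref{eq:W}.
\end{proof}

\subsection{Proof of Theorem \ref{thm:tail}}
\begin{proof}
The norms $\|g_N\|_2$ are bounded, so Chebyshev's inequality gives the upper bound on the tail. For the lower bound, use the pairs in \eqref{eq:key}. Suppose that infinitely many of them satisfy
$$\nu_N(|y|>e^{tN})\le e^{-(2t+6\epsilon)N}$$
for some $\epsilon>0$. We may assume that $t+2\epsilon<t_0$. Let
$$J=\{x>0:\ t+\epsilon<t_0x^\beta<t+2\epsilon\}\subset(0,1),$$
and let $c$ be given by Lemma~\ref{lem:small} with $\eta_0=0$.

Call $x'$ \emph{good} if the scalar polynomial $P=g_N(\cdot,x')$ satisfies
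$$\|P\|_2\le e^{cN/2},\qquad\varrho(|P|>e^{tN})\le e^{-(2t+5\epsilon)N}.$$
By Markov's inequality, the set $B$ of the remaining $x'$ has measure at most $Ce^{-cN}+e^{-\epsilon N}$.

On $r_NJ$ we have $w\ge N^{-C}e^{-(2t+4\epsilon)N}$ and $G_N=V\ge(t+\epsilon)N$. So for good $x'$ and large $N$, we have $|P|\le e^{tN}\le e^{G_N-\epsilon N}$ on at least half of $r_NJ$. By \eqref{eq:BW}, Lemma~\ref{lem:small} applies with $M=N^Ce^{cN/2}$. It gives $e_n(P)\le N^Ce^{-cN/2}$.

The projection $\Pi_n^1$ acts separately for each $x'$. Hence
$$\|f-\Pi_n^1f\|_2\le\|f\|_4\,\varrho^{d-1}(B)^{1/4}+\|f-g_N\|_2+N^Ce^{-cN/2}.$$
By \eqref{eq:key}, $E_n$ is exponentially small. This contradicts $E_n^{1/n}\to1$.

Now apply \eqref{eq:W} with $R=e^{tN}/2$. Along our sequence,
$$W_1(\mu,\nu_N)\ge R\,\nu_N(|y|>2R)-R^{-3}\|f\|_4^4=e^{-tN+o(N)}.$$
Since $t>0$ is arbitrarily small and $W_1\to0$, the last claim follows.
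\end{proof}

\subsection{Proof of Corollary \ref{cor:main}}
\begin{proof}
The equivalences with $\theta<1$ and $\theta=0$ follow from Theorems~\ref{thm:up}--\ref{thm:tail}, because $\kappa$ increases continuously from $1$ to $\infty$. It remains to relate $\theta$ to entire extensions.

We have $G_j(z)=jG_1(j^{-1/\beta}z)$. The function $G_1$ is continuous, vanishes at $0$, and grows logarithmically. So for every $\epsilon>0$,
$$G_j(z)\le\epsilon j+C_\epsilon|z|^\beta\qquad\text{and}\qquad G_j(z)\le C_\epsilon j+\epsilon|z|^\beta .$$
If $\theta<1$, the first bound, \eqref{eq:D} and \eqref{eq:Dz} show that $\sum D_j$ converges locally uniformly on $\C^d$. If $\theta=0$, the second bound gives the growth stated in (ii).

Conversely, assume this growth. By Cauchy's estimate, the homogeneous Taylor term of degree $j$ is at most $C_\epsilon(e\beta\epsilon/j)^{j/\beta}|x|^j$. Since $\||x|^j\|_2\le(Cj)^{j/\beta}$, truncating the Taylor series gives $\theta\le(C\epsilon)^{1/\beta}$ for all small $\epsilon$.
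\end{proof}

\subsection{Proof of Theorem \ref{thm:w2}}
\begin{proof}
The upper bound follows from \eqref{eq:W} and (H2). Suppose that $W_2\le e^{-\tau'N^\delta}$ for some $\tau'>\tau$ and all large $N$. Put
$$R=e^{N^\delta},\qquad h_0(x)=\big\|(|g_N(x,\cdot)|-R)_+\big\|_{L^2(\varrho^{d-1})},$$
so that $|P_N|\le R+h_0$. By (H1), $\|(|f|-R)_+\|_2=O(R^{-q})$ for every $q$. Hence \eqref{eq:W} gives $\|h_0\|_2\le2e^{-\tau'N^\delta}$. The function $h=h_0+e^{V-\tau'N^\delta}\mathbf 1_{I_N}$ therefore satisfies $\|h\|_2\le N^Ce^{-\tau'N^\delta}$.

Let $K=\{x:V(x)\le(\tau'+1)N^\delta\}$. Then $|P_N|\le h$ on $I_N\setminus K$, and $|P_N|\le e^{(\tau'+1)N^\delta}h$ on $K$. Take $\eta=(\log N)^{-3}$. For $z\in\Gamma_N(\eta)$,
$$\omega_z(K)\le CN^{(\delta-1)/\beta}/\eta\to0 .$$
So \eqref{eq:pois} and \eqref{eq:jensen} give $|P_N|\le e^{-(\tau'-o(1))N^\delta}e^{G_N}$ on $\Gamma_N(\eta)$.

Use the pairs from the second part of Lemma~\ref{lem:peak}. For $k=N-n$ we have $\sqrt{k/N}\le\eta$, and $k\eta=o(N^\delta)$ because $\delta\ge\frac12$. Lemma~\ref{lem:deg} yields $e_n(P_N)\le e^{-(\tau'-o(1))N^\delta}$, which contradicts \eqref{eq:key}.
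\end{proof}

\subsection{Proof of Theorem \ref{thm:normal}}
We use the following classical result, stated in our normalization.

\begin{theorem*}[Hille \cite{Hille}]
Let $f$ be as in Theorem~\ref{thm:normal}, and let $\hat f_j$ be its coefficients in the orthonormal Hermite basis. Then $\limsup_jj^{-1/2}\log|\hat f_j|=-\tau$.
\end{theorem*}

\begin{proof}[Proof of Theorem \ref{thm:normal}]
By Hille's theorem, $\limsup N^{-1/2}\log E_N=-\tau$. Thus $\|f-g_N\|_2\le e^{-(\tau-o(1))\sqrt N}$, and both upper bounds follow from \eqref{eq:W} and Chebyshev's inequality. The lower bound on $W_p$ follows from the tail estimate: take $R=e^{t\sqrt N}/2$ in \eqref{eq:W}, and then let $t\to0$. It remains to bound the tail from below.

\emph{Step 1: the Bargmann transform.} Following \cite{Bargmann}, put
$$Bv(z)=\int v(x)e^{zx-z^2/2}d\varrho(x)=\sum_j\hat v_j\frac{z^j}{\sqrt{j!}},\qquad\mathcal Bv(z)=|Bv(z)|e^{-|z|^2/2}.$$
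Writing $\xi=\Re z$, we have
\begin{equation}\label{eq:B}
\mathcal Bv(z)\le\|v\|_2,\qquad\mathcal Bv(z)\le\int_\R|v(x)|e^{-x^2/4}e^{-(x-2\xi)^2/4}dx .
\end{equation}
For $0<y<\tau$, moving the contour to $\R\pm iy$ gives $\mathcal Bf(z)\le C_y(1+|\xi|)^{C_y}e^{-y|\Im z|-\xi^2/2}$. Hence
\begin{equation}\label{eq:Bf}
\mathcal Bf(z)\le C_ye^{-y|z|-\xi^2/4}.
\end{equation}
It follows that $\mathcal Bg_N(z)\le e^{-(\tau-o(1))\sqrt N}$ whenever $|z|=\sqrt N+O(N^{1/4})$.

Set $z=i\sqrt N\exp(N^{-1/4}\zeta)$, and consider the subharmonic function
$$U_N(\zeta)=\tau+N^{-1/2}\log\big|Bg_N(z)\,e^{-N/2}(z/\sqrt N)^{-N}\big| .$$
Expanding $|z|^2/2$ shows that, locally uniformly in $\zeta$,
\begin{equation}\label{eq:U}
U_N(\zeta)=\tau+N^{-1/2}\log\mathcal Bg_N(z)+(\Re\zeta)^2+o(1)\le(\Re\zeta)^2+o(1).
\end{equation}
Moreover, $Bg_N$ is a polynomial of degree at most $N$. The maximum principle on $|z|\ge\sqrt N$ gives $U_N\le o(1)$, uniformly for $\Re\zeta\ge0$.

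\emph{Step 2: a point where $U_N$ is not small.} Take the pairs of Lemma~\ref{lem:peak} with $\delta=\frac12$. Since $E_N\le N^{-3}E_n$, some $j\in(n,N]$ has $|\hat f_j|\ge E_n/N$. By Cauchy's estimate and Stirling's formula, there is a point $z_N$ with $|z_N|=\sqrt j$ and $\mathcal Bf(z_N)\ge E_n/N^2$. As $f$ is real, we may take $\Im z_N\ge0$.

We have $|z_N|=\sqrt N+O(\log^2N)$, and \eqref{eq:Bf} forces $\Re z_N=o(N^{1/4})$. Thus $z_N$ corresponds to a point $\zeta_N\to0$. By \eqref{eq:B}, $\mathcal Bg_N(z_N)\ge E_n/(2N^2)$. Hence
\begin{equation}\label{eq:Ulow}
U_N(\zeta_N)\ge-o(1).
\end{equation}

\emph{Step 3: a light tail makes $U_N$ small.} Suppose that for some $\epsilon>0$ and all large $N$,
$$\nu_N(|y|>e^{t\sqrt N})\le e^{-(2\tau+2t+6\epsilon)\sqrt N}.$$
Let $J=\{x>0:\tau+t+\epsilon<x^2/4<\tau+t+2\epsilon\}$. The set $Z$ of points of $N^{1/4}J$ at which $|g_N|>e^{t\sqrt N}$ has Lebesgue measure at most $Ce^{-2\epsilon\sqrt N}$. On $N^{1/4}J\setminus Z$,
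$$|f-g_N|e^{-x^2/4}\le2e^{-(\tau+\epsilon)\sqrt N}.$$

Let $2\xi$ lie in the middle half of $N^{1/4}J$, and consider the integral in \eqref{eq:B} for $v=f-g_N$. On $N^{1/4}J\setminus Z$, use the last bound. On the rest of $\R$, the function $e^{-(x-2\xi)^2/4}$ has $L^2(dx)$ norm at most $e^{-c\sqrt N}$, and we use the Cauchy--Schwarz inequality. Together with \eqref{eq:Bf}, this gives
$$\mathcal Bg_N(z)\le e^{-(\tau+\epsilon')\sqrt N}$$
for such $\xi$ and $|z|=\sqrt N$, with a fixed $\epsilon'>0$.

In the variable $\zeta$, this says that $U_N\le-\epsilon'$ on a fixed segment of the imaginary axis. The two-constants theorem in the right half-plane then gives
$$U_N(\zeta)\le-c\Re\zeta+o(1)\qquad\text{for }\Re\zeta\ge0,\ |\zeta|\le1 .$$
Average $U_N$ over the circle of radius $r<1$ around $\zeta_N$, using \eqref{eq:U} where $\Re\zeta<0$. We get $U_N(\zeta_N)\le-cr/\pi+r^2/4+o(1)$. For small $r$, this contradicts \eqref{eq:Ulow}.
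\end{proof}

\section{Convergence of uncertainty-quantification methods and examples}\label{sec:uq}

\subsection{Collocation gPC}

\begin{proposition}\label{prop:col}
Let $\varrho$ be the standard normal or the standard exponential law.
\begin{enumerate}
\item[(i)] Condition (H1) holds if $f$ is analytic and of polynomial growth in a complex neighborhood of $\Omega^d$ of fixed width.
\item[(ii)] Under (H1), the interpolants $g_N=\mathcal I_Nf$ on the tensor grid with $N+1$ Gauss points in each variable satisfy (H2).
\end{enumerate}
\end{proposition}

\begin{proof}
Expand $f=\sum\hat f_{\mathbf j}\,p_{\mathbf j}$ in the orthonormal Hermite or Laguerre basis.

(i) The sum $\sum_{j_i\ge k}\hat f_{\mathbf j}^2\,j_i!/(j_i-k)!$ equals $\|\partial_i^kf\|_2^2$ in the normal case and $\|x_i^{k/2}\partial_i^kf\|_2^2$ in the exponential case. By Cauchy's estimates, both norms are at most $(Ck)^{2k}$. Hence $E_n\le d(Ck)^{2k}(n-k)^{-k/2}$. Take $k=\lfloor n^{1/5}\rfloor$.

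(ii) Put $V(x)=x^2/4$ or $V(x)=x/2$, respectively. In one variable $|p_j|\le e^V$ on $\Omega$; see \cite{Indritz} and \cite[(7.21.3)]{Szego}. By Gershgorin's theorem for the Jacobi matrix, the Gauss points satisfy $V(x_l)\le CN$.

The Gauss rule, with weights $\lambda_l$, does not overestimate the integral of a function whose derivative of order $2N+2$ is nonnegative. Applying this to $e^{2(1-1/N)V}$ gives $\sum\lambda_le^{2V(x_l)}\le CN$. By exactness of the rule,
$$\|\mathcal I_Np_j\|_2^2=\sum_l\lambda_lp_j(x_l)^2\le CN .$$
Under (H1) the expansion of $f$ converges locally uniformly, so we may interpolate it term by term. For large $N$,
$$\|f-\mathcal I_Nf\|_2\le CN^{d/2}\sum_{\max_ij_i>N}|\hat f_{\mathbf j}|\le CN^{d/2}\sum_{n\ge N}(n+2)^{d/2}E_n\le\sup_{n\ge N}n^{d+2}E_n.\qedhere$$
\end{proof}

\paragraph{\bf Examples.}
With exponential input, $e^{-sx}$ has Laguerre coefficients $s^j/(1+s)^{j+1}$. For $s>0$ this gives $p_*=2+1/s$, and $s=1$ is the example of Sec.~\ref{sec:motiv}. Taking $s=\pm i$ shows that $f(x)=\sin x$ has $p_*=1+\sqrt2$. With normal input, the same model converges exponentially in every $W_p$, by Corollary~\ref{cor:main}(ii).

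The test function of \cite{Sagiv} is $f(x)=x/2+\tanh9x$, whose nearest poles are $\pm i\pi/18$. With uniform input, its collocation laws converge exponentially for all $p$. With standard normal input,
$$\limsup_N\frac{\log W_2(\mu,\nu_N)}{\sqrt N}=-\frac\pi{18},\qquad\limsup_NW_p(\mu,\nu_N)^{1/N}=\sqrt{p-1}\quad(p>2).$$
The $L^1$ error of the CDF is at least $e^{-(\pi/9+o(1))\sqrt N}$ for infinitely many $N$.

\subsection{Restoring convergence}
By Corollary~\ref{cor:main}, a surrogate for a non-entire model satisfying (H1) must give up near-optimality in mean square if it is to reproduce higher moments. One way to do so is to design it for a wider input. The positive part of the next result is in the spirit of \cite{Nevai}. The negative part shows that no smaller dilation works for any such model.

\begin{corollary}
Let $s\ge1$, and let $\varrho_s$ be the law of $sX$, where $X\sim\varrho$. Suppose that $f$ is not entire, and that (H1) and (H2) hold with respect to $\varrho_s$. Let $\mu$ and $\nu_N$ be the output laws under the true input $\varrho^d$. Then
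$$W_p(\mu,\nu_N)\to0\qquad\text{if and only if}\qquad p\le2s^\beta .$$
\end{corollary}

\begin{proof}
By Sec.~\ref{sec:line} we may take $\Omega=\R$. First let $p=2s^\beta$. Then $pG_j(x/s)-2V(x)=p(G_j-V)(x/s)$. This is nonpositive, and it is at most $-cV(x)$ for $|x|\ge Cr_j$. Hence \eqref{eq:BW} for $\varrho_s$ gives
$$\|D_j\|_{L^p(\varrho^d)}\le j^C\|D_j\|_{L^2(\varrho_s^d)}.$$
Summing over $j>N$ shows that $g_N\to f$ in $L^p(\varrho^d)$, and so also for all smaller $p$.

Now let $p>2s^\beta$, and choose $2<q<p/s^\beta$. H\"older's inequality and \eqref{eq:w} give
$$\|g_N\|_{L^q(\varrho_s^d)}\le C\|g_N\|_{L^p(\varrho^d)}.$$
The left side is unbounded by Corollary~\ref{cor:main}(i), applied to $\varrho_s$. By \eqref{eq:W}, $W_p(\mu,\nu_N)$ is unbounded.
\end{proof}

For example, with a standard normal input and a non-entire model as in Proposition~\ref{prop:col}(i), dilated Gauss--Hermite collocation converges in $W_4$ exactly when the nodes are those of a normal law with variance at least $2$.

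\end{document}
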